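# The Sharp Threshold for Exact Recovery by Thresholding Pursuit

Claude

*Autonomous unpublished manuscript*

## Abstract

Hard Thresholding Pursuit (HTP) is known to find the global $k$-sparse minimizer $x^\star$ of a loss $f$ when the smallest nonzero entry $x^\star_{\min}$ dominates the gradient at $x^\star$ and the restricted condition number lies below a bound that never exceeds $8/7$. This paper determines the exact trade-off between these two requirements. Let $m$ and $M$ be the restricted strong convexity and smoothness constants of order $2k$. We show that a variant of HTP finds and certifies $x^\star$ in polylogarithmically many iterations whenever

$$\|\nabla f(x^\star)\|_\infty<\Big(\frac{M+m}{2}-\frac{M-m}{\sqrt2}\Big)x^\star_{\min}$$

holds with a fixed slack. On the other side of this threshold, every randomized algorithm needs exponentially many gradient and debiasing queries, even if the queries are dense and $f$ is strongly convex. We obtain the corresponding threshold at every order above $2k$. We also find the sharp condition for unmodified HTP with step-size at most $1/M$.

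## 1 Introduction

Best subset selection and many related estimation tasks take the form

$$\min_{x\in\mathbb R^p}f(x)\quad\text{s.t.}\quad\|x\|_0\le k, \tag{1}$$

where $f$ is a differentiable loss. The problem is NP-hard even for least squares (Natarajan, 1995), so an efficient exact method must rely on some structure in the instance.

HTP (Algorithm 1) is a standard greedy method for (1). Foucart (2011) introduced it for compressed sensing, and it was later extended to general losses (see Yuan et al., 2018). Most analyses bound its estimation error. Yuan, Li and Zhang (2016) proved that it can also solve (1) exactly.

> **Algorithm 1: Hard Thresholding Pursuit.**
> Start from $x^{(0)}=0$ and $F^{(0)}=\emptyset$. For $t=1,2,\dots$:
>
> (S1) $\tilde x^{(t)}=x^{(t-1)}-\eta\nabla f(x^{(t-1)})$.
>
> (S2) Let $F^{(t)}$ index the $k$ entries of $\tilde x^{(t)}$ of largest magnitude.
>
> (S3) $x^{(t)}=\arg\min\{f(x):\operatorname{supp}(x)\subseteq F^{(t)}\}$.
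>
> (S4) If $F^{(t)}=F^{(t-1)}$, return $x^{(t)}$.

### 1.1 An open problem: the limits of exact recovery

Let $x^\star$ solve (1), let $m$ and $M$ be the restricted constants of order $2k$ (Definition 1), and put

$$\kappa=\frac Mm,\qquad\vartheta=\frac{Mx^\star_{\min}}{\|\nabla f(x^\star)\|_\infty}.$$

Theorem 1 of Yuan et al. (2016) states that HTP with $\eta=m/M^2$ returns $x^\star$ if

$$\vartheta>1\quad\text{and}\quad\kappa\le\frac{8\vartheta}{7\vartheta+1}. \tag{2}$$

The requirement on $x^\star_{\min}$ has no factor $\sqrt k$, but (2) forces $\kappa<8/7$. We ask how far (2) can be relaxed, both for HTP and for efficient methods in general.

### 1.2 Overview of our results

Our *first* result (Theorem 1) shows that HTP with $\eta=1/M$ succeeds when $\kappa<(3\vartheta+1)/(\vartheta+3)$, and that this bound is sharp. Our *second* and main result (Theorem 2) shows that changing the vector passed between iterations extends exact recovery to

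$$\kappa<\frac{(\sqrt2+1)\vartheta}{(\sqrt2-1)\vartheta+2}. \tag{3}$$

Our *third* result (Theorem 3) shows that no method based on function values, gradients and debiasing can improve (3) with subexponentially many queries. Theorems 2 and 3 also match at every order $r>2k$, where $\kappa$ may be arbitrarily large. Table 1 compares the bounds at order $2k$.

**Table 1.** Upper limit on $\kappa$ for exact recovery of $x^\star$.

| Result | $\vartheta=2$ | $\vartheta=5$ | $\vartheta=20$ | $\vartheta\to\infty$ | Sharp for |
|---|---|---|---|---|---|
| Yuan et al. (2016) | 1.07 | 1.11 | 1.13 | $8/7$ | not sharp |
| **Theorem 1** | 1.40 | 2.00 | 2.65 | $3$ | HTP with $\eta\le1/M$ |
| **Theorems 2 and 3** | 1.71 | 2.97 | 4.69 | $3+2\sqrt2$ | all efficient query algorithms |

### 1.3 Notation and organization

**Notation.** The norm $\|\cdot\|$ is Euclidean. We write $x_T$ for the restriction of $x$ to $T$, $\mathbf 1_T$ for the indicator vector of $T$, and $x_{\min}$ for the smallest nonzero magnitude in $x$. The set $\operatorname{supp}(x,j)$ indexes the $j$ largest magnitudes, or all entries if there are fewer than $j$. Ties are broken by index. We put $z_+=\max\{z,0\}$.

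**Organization.** The results are stated and compared with earlier work in §2 and applied to linear regression in §3. Section 4 concludes. The proofs for §2 are in the appendix.

## 2 A Sharp Exact Recovery Analysis

We use the same regularity condition as Yuan et al. (2016).

**Definition 1** (Restricted strong convexity/smoothness). *For $0<m<M$ and an integer $r\ge2k$, the class $\mathcal F_r(m,M)$ consists of the differentiable $f:\mathbb R^p\to\mathbb R$ such that*

$$\frac m2\|x-x'\|^2\le f(x)-f(x')-\langle\nabla f(x'),x-x'\rangle\le\frac M2\|x-x'\|^2\quad\text{whenever }\|x-x'\|_0\le r.$$

Throughout, we write

$$L=\frac{M+m}2,\qquad\delta=\frac{M-m}{M+m},\qquad a=\sqrt{\frac r{r-k}}\in(1,\sqrt2],\qquad\Gamma_r=L(1-a\delta)<m.$$

We assume $\|x^\star\|_0=k$, which is automatic if $\nabla f(x^\star)\ne0$. When this gradient vanishes, formulas involving $\vartheta$ are read as limits.

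### 2.1 Preliminary: a certificate of global optimality

The following test is a restricted version of the exactness condition for Boolean relaxations of ridge-regularized problems (Pilanci et al., 2015). It is proved in Appendix B.

**Proposition 1.** *Let $f\in\mathcal F_{2k}(m,M)$. Suppose that $\bar x$ has exactly $k$ nonzero entries, minimizes $f$ over its own support, and satisfies $\gamma:=\|\nabla f(\bar x)\|_\infty/\bar x_{\min}<m$. Then $\bar x$ is the unique solution of (1). Moreover, every $k$-sparse $x$ with a different support satisfies*

$$f(x)-f(\bar x)\ge\frac{m^2-\gamma^2}{2m}\,\bar x_{\min}^2.$$

### 2.2 Main results: the recovery thresholds

We begin with Algorithm 1. Put $\triangle^{(0)}=f(0)-f(x^\star)$, and let $\triangle^-$ be the infimum of $f(x)-f(x^\star)$ over $k$-sparse $x$ with $\operatorname{supp}(x)\ne\operatorname{supp}(x^\star)$. The next theorem is proved in Appendix C.

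**Theorem 1.** *Let $\vartheta>\kappa$ and define*

$$\rho=\frac{1+\delta(\vartheta+1)}{\vartheta-\delta(\vartheta+1)},\qquad\text{so that}\qquad\rho<1\iff\kappa<\frac{3\vartheta+1}{\vartheta+3}.$$

*(a) If $f\in\mathcal F_{2k}(m,M)$ and $\rho<\eta M\le1$, then $x^\star$ is unique and HTP returns it. The iterates reach $x^\star$ within*

$$1+\frac{\ln(\triangle^{(0)}/\triangle^-)}{\eta m\,(1-\rho^2/(\eta M)^2)}$$

*steps, and $\triangle^-\ge\frac m2(1-\kappa^2/\vartheta^2)(x^\star_{\min})^2$.*

*(b) If $0<\eta M<\rho$ and $p>k\ge2$, there is a strongly convex quadratic in $\mathcal F_{2k}(m,M)$, with the given value of $\vartheta$, on which HTP stops at a wrong support.*

**Remark 1.** Part (a) covers condition (2) with its original step-size $\eta=m/M^2$. Indeed, (2) implies $\vartheta>\kappa$ and $\delta(\vartheta+1)\le(\vartheta-1)/8$. Hence $\rho\le\frac{\vartheta+7}{7\vartheta+1}<\frac{7\vartheta+1}{8\vartheta}\le\eta M$.

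To get past the obstruction in part (b), we keep the gradient, truncation and debiasing steps, but take the next gradient at a partially shrunk vector. Given a slack $\epsilon>0$, set

$$q=a\delta+\epsilon,\qquad\alpha=\frac{\epsilon\,(k/r)^{3/2}}{15\ln(er)},\qquad\varphi_u(z)=\operatorname{sign}(z)\min\Big\{|z|,\frac{(|z|-u)_+}{q}\Big\}.$$

The map $\varphi_u$, applied entrywise, is the firm thresholding rule of Gao and Bruce (1997).

> **Algorithm 2: Firm Thresholding Pursuit.**
> Start from $x^{(0)}=0$ and $u_0=\|\nabla f(0)\|_\infty/L$. For $t=0,1,\dots$:
>
> (S1) $y^{(t)}=x^{(t)}-\nabla f(x^{(t)})/L$.
>
> (S2) $\hat x^{(t)}=\arg\min\{f(x):\operatorname{supp}(x)\subseteq\operatorname{supp}(y^{(t)},k)\}$.
>
> (S3) If $\|\hat x^{(t)}\|_0=k$ and $\|\nabla f(\hat x^{(t)})\|_\infty<m\,\hat x^{(t)}_{\min}$, return $\hat x^{(t)}$.
>
> (S4) $u_{t+1}=(1-\alpha)u_t$ and $x^{(t+1)}=\varphi_{u_{t+1}}(y^{(t)})$.

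Our main theorem is proved in Appendix D.

**Theorem 2.** *Let $f\in\mathcal F_r(m,M)$ with $r\ge2k$, and suppose that*

$$\|\nabla f(x^\star)\|_\infty\le(\Gamma_r-2\epsilon L)\,x^\star_{\min}. \tag{4}$$

*Then $x^\star$ is the unique solution of (1), and Algorithm 2 returns it within*

$$t_\star=\frac{15}{\epsilon}\Big(\frac rk\Big)^{3/2}\ln(er)\,\ln\frac{3\|x^\star\|}{\epsilon\,x^\star_{\min}}$$

*iterations. Every iterate has fewer than $r$ nonzero entries.*

**Remark 2.** For $r=2k$, condition (4) holds for some $\epsilon>0$ exactly when (3) holds. For general $r$,

$$\Gamma_r\ge m\Big(1-\frac{(\kappa-1)k}{4(r-k)}\Big), \tag{5}$$

so an order $r$ proportional to $\kappa k$ accommodates any condition number. By Proposition 1, any vector that Algorithm 2 returns is the global minimizer, whether or not (4) holds.

We next show that $\Gamma_r$ cannot be increased. A *query* is one of the following:

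- a point $x\in\mathbb R^p$ of any sparsity, answered by $f(x)$ and $\nabla f(x)$;
- an index set of any size, answered by the minimizer of $f$ among vectors supported in that set.

Computation between queries is unrestricted. The lower bound is proved in Appendix E.

**Theorem 3.** *Let $r\ge2k$, $p\ge3r$ and $(\Gamma_r)_+<\gamma\le m$. Put $\epsilon=(\gamma-(\Gamma_r)_+)/M$. There is a finite family of strongly convex functions in $\mathcal F_r(m,M)$ with the following properties.*

*(a) For each member, (1) has a unique solution $x^\star\in\{0,1\}^p$. It satisfies $\|x^\star\|_0=k$ and $\|\nabla f(x^\star)\|_\infty<\gamma x^\star_{\min}$.*

*(b) On a uniformly random member, any randomized algorithm making at most $N$ queries outputs $\operatorname{supp}(x^\star)$ with probability at most $3r(N+1)\exp(-\epsilon^2k/256)$.*

**Remark 3.** Fix $m$, $M$ and $r/k$ with $\Gamma_r>0$, and consider binary minimizers. If the ratio $\|\nabla f(x^\star)\|_\infty/x^\star_{\min}$ is at most $\Gamma_r-k^{-1/3}$, then $O(k^{1/3}\ln^2k)$ queries suffice. If it may be as large as $\Gamma_r+k^{-1/3}$, then $\exp(\Omega(k^{1/3}))$ queries are necessary.

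Beyond the threshold, the cost can still be bounded in terms of the number of coordinates that violate (4), independently of $p$. The following extension, proved in Appendix F, needs no assumption on $\vartheta$.

**Corollary 1.** *Let $f\in\mathcal F_r(m,M)$ and $\Gamma_r\ge2\epsilon L$. Suppose that at most $j$ entries of $\nabla f(x^\star)$ exceed the right side of (4) in magnitude. Given an integer $\bar t\ge t_\star$, Problem (1) can be solved exactly with at most $2(r\bar t)^j$ runs of Algorithm 2, each of $\bar t$ iterations.*

### 2.3 Comparison against prior results

**Table 2.** Conditions for finding $x^\star$ exactly. Here $M_1$ is the smoothness constant of order one.

| Result | Order $r$ | Allowed $\Vert\nabla f(x^\star)\Vert_\infty/x^\star_{\min}$ |
|---|---|---|
| Yuan et al. (2016) | $2k$ | $8m-7M$ |
| Liu et al. (2014) | $r-k>4(k+1)(\sqrt\kappa+1)^2M_1^2/m^2$ | $m^2/(8M_1)\le m/8$ |
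| **Theorem 1** | $2k$ | below $M(3m-M)/(3M-m)$ |
| **Theorem 2** | any $r\ge2k$ | below $\Gamma_r$ (optimal) |

- **Hard thresholding.** Shen and Li (2017) recover the support of an arbitrary sparse target, under an x-min condition that scales as $\sqrt k\|\nabla f\|_\infty$ in the worst case. For noiseless least squares, Xie (2023) obtained $\delta<1/\sqrt7$ at order $2k$. Under rank constraints, Ha et al. (2020) exclude spurious fixed points of projected gradient descent under the analogue of $\kappa<2\vartheta/(\vartheta+1)$, a smaller region than that of Theorem 1. The limiting value $\kappa=3$ is a known landscape threshold in low-rank recovery (see McRae and Zhang, 2026).

- **Forward-backward selection.** Liu et al. (2014) already avoid both the factor $\sqrt k$ and a bound on $\kappa$. At the order they require, (5) gives $\Gamma_r\ge15m/16$. Theorem 2 therefore tolerates a gradient about $7.5M_1/m$ times larger, or more.

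- **Concave penalties.** Firm thresholding is the proximal map of the minimax concave penalty. Bounding false selections along a regularization path is an idea from C.-H. Zhang (2010), and geometric continuation with sparse iterates appears in Xiao and Zhang (2013) and Wang et al. (2014). Algorithm 2 builds on these ideas. The new ingredient is Lemma 3, which gives the exact constant. For least squares with unit-norm columns, Carlsson et al. (2018) prove landscape results when the ratio in Table 2 is below $2m-1$. Their condition uses the column normalization in place of $M$, so it is not comparable to ours in general. For $m=1-\delta$ and $M=1+\delta$ it reads $1-2\delta$, whereas $\Gamma_{2k}=1-\sqrt2\delta$.

- **Convex relaxation.** The inequality $\Gamma_r>0$ is the sharp condition $\delta<\sqrt{1-k/r}$ for $\ell_1$ minimization (Cai and Zhang, 2014) and for the Lasso (R. Y. Zhang, 2026). With noise, those results bound the estimation error and do not solve (1).

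- **Lower bounds.** Our hard instances use the two-level vector from the $\ell_1$ counterexamples of Davies and Gribonval (2009) and Cai and Zhang (2014). We hide it by a concentration argument of the kind used for submodular maximization by Feige et al. (2011). Lin et al. (2026) study the hardness of a different task, matching the best $k$-sparse value with a larger support.

## 3 Application to Sparse Linear Regression

Let $Y=X\bar w+\xi\in\mathbb R^n$, where $\|\bar w\|_0=k$ and the columns of the fixed design $X$ have norm at most $\sqrt n$. The entries of $\xi$ are independent, centered and sub-Gaussian with parameter $\sigma>0$. Assume that $f(w)=\|Y-Xw\|^2/(2n)$ belongs to $\mathcal F_r(m,M)$.

**Corollary 2.** *Let $\pi\in(0,1)$, $\omega=\sigma\sqrt{2\ln(2p/\pi)/n}$ and $\Gamma_r>2\epsilon L$. If*

$$\bar w_{\min}\ge\Big(\frac1{\sqrt m}+\frac1{\Gamma_r-2\epsilon L}\Big)\omega,$$

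*then with probability at least $1-\pi$, Algorithm 2 returns the unique best subset estimator, and its support is $\operatorname{supp}(\bar w)$.*

*Proof.* Let $\hat w$ be the least squares fit on $S=\operatorname{supp}(\bar w)$, and let $\Pi$ project onto the span of the columns in $S$. For $i\in S$, the error $\hat w_i-\bar w_i$ is sub-Gaussian with parameter $\sigma/\sqrt{nm}$. For $i\notin S$, the entry $\nabla_if(\hat w)=-X_i^\top(I-\Pi)\xi/n$ is sub-Gaussian with parameter $\sigma/\sqrt n$.

By a union bound, with probability at least $1-\pi$ we have $\|\hat w-\bar w\|_\infty\le\omega/\sqrt m$ and $\|\nabla f(\hat w)\|_\infty\le\omega$. On this event $\hat w$ has support $S$ and satisfies (4). Apply Proposition 1 and Theorem 2. ∎

The corresponding guarantee in Yuan et al. (2016, §3.1) requires $\bar w_{\min}$ of order $\sigma\sqrt{k\ln p/n}$ together with $\kappa<8/7$.

## 4 Conclusions

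Under restricted strong convexity and smoothness of order $r\ge2k$, efficient exact recovery is governed by the threshold $\Gamma_r$ on $\|\nabla f(x^\star)\|_\infty/x^\star_{\min}$. Algorithm 2 attains this threshold, while HTP with $\eta\le1/M$ has a smaller one.

The lower bound concerns general losses accessed through queries, and it becomes effective as $k$ grows. It does not exclude better algorithms for an explicitly given least squares problem. We have also not settled the cases of equality, or the behavior of HTP with $\eta>1/M$ beyond Theorem 1(b).

## A Technical Lemmas

Write $y(x)=x-\nabla f(x)/L$, $y^\star=y(x^\star)$ and $S=\operatorname{supp}(x^\star)$. The gradient at $x^\star$ vanishes on $S$, so $y^\star_S=x^\star_S$.

**Lemma 1.** *Let $f\in\mathcal F_r(m,M)$, $|T|\le r$ and $\operatorname{supp}(x-x')\subseteq T$. Then*

$$\|(y(x)-y(x'))_T\|\le\delta\|x-x'\|.$$

*Proof.* We use Theorem 2.1.5 of Nesterov (2004): if $0\le\phi(z)-\phi(z')-\langle\nabla\phi(z'),z-z'\rangle\le\frac D2\|z-z'\|^2$ for all $z,z'$, then

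$$\|\nabla\phi(z)-\nabla\phi(z')\|^2\le D\langle\nabla\phi(z)-\nabla\phi(z'),z-z'\rangle.$$

Apply it on $\mathbb R^T$ to $\phi(z)=f(x'+z)-\frac m2\|z\|^2$, with $D=M-m$. For $h=x-x'$ and $g=(\nabla f(x)-\nabla f(x'))_T$, this gives $\|g-mh\|^2\le D\langle g-mh,h\rangle$. Completing the square yields $\|g-Lh\|\le\frac D2\|h\|$. Divide by $L$. ∎

For the rest of this appendix, assume (4) and put

$$\tau=x^\star_{\min},\qquad\bar u=(1-q)\tau,\qquad\underline u=\bar u-\epsilon\tau/2,\qquad\lambda=\bar u-\epsilon\tau.$$

Condition (4) says that $\lambda\ge0$ and $|y^\star_i|\le\lambda$ for $i\notin S$. We will use the following facts:

$$\epsilon\le q\le1-\epsilon,\qquad\frac\delta q=\frac{1-\epsilon/q}{a}\le\frac{1-\epsilon}a,\qquad a\ge1+\frac k{2r},\qquad\alpha\le\frac\epsilon{15}\le\frac1{30}. \tag{A.1}$$

**Lemma 2.** *For $u,u'\ge0$ and real $z,z'$:*

*(i) $q|\varphi_u(z)-\varphi_{u'}(z')|\le|z-z'|+|u-u'|$.*

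*(ii) $\varphi_u(z)\ne0$ if and only if $|z|>u$, and in that case $|z|\ge u+q|\varphi_u(z)|$.*

*(iii) $q|\varphi_u(x^\star_i)-x^\star_i|\le(u-\bar u)_+$ for $i\in S$. Consequently, $\varphi_u(y^\star)=x^\star$ for $\lambda\le u\le\bar u$.*

*Proof.* The map is continuous and piecewise linear in $z$, with slopes $0$, $1/q$ and $1$. It is also $1/q$-Lipschitz in $u$. This proves (i). Part (ii) follows from the definition. For (iii), note that

$$q|\varphi_u(z)-z|=\big(q|z|-(|z|-u)_+\big)_+\le\big(u-(1-q)|z|\big)_+,$$

and use $|x_i^\star|\ge\tau$. ∎

The key lemma says that a point with $r-k$ false coordinates at or above the threshold is far from being a fixed point.

**Lemma 3.** *Let $u\ge\underline u$, $T\supseteq S$, $|T|=r$ and $\operatorname{supp}(x)\subseteq T$. Suppose that $z\in\mathbb R^T$ satisfies*

$$x_i=\varphi_u(z_i)\quad(i\in S),\qquad|z_i|\ge u+q|x_i|\quad(i\in T\setminus S).$$

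*Then $\|z-y(x)_T\|\ge\epsilon u\sqrt k/(2a)$.*

*Proof.* Put $h=x-x^\star$, $d=(u-\bar u)_+$ and

$$R=\big(\|(z-y^\star)_S\|^2+q^2\|h_{T\setminus S}\|^2\big)^{1/2}.$$

For $i\in S$, Lemma 2(i) and (iii) give $q|h_i|\le|z_i-y^\star_i|+d$. Hence $q\|h\|\le R+\sqrt k\,d$. By Lemma 1 and (A.1),

$$\|(y(x)-y^\star)_T\|\le\frac{1-\epsilon}a\big(R+\sqrt k\,d\big). \tag{A.2}$$

For $i\in T\setminus S$ we have $|z_i-y^\star_i|\ge q|h_i|+(u-\lambda)$, and both terms are nonnegative. Therefore

$$\|z-y^\star_T\|\ge\sqrt{R^2+(r-k)(u-\lambda)^2}\ge\frac{R+\sqrt k\,(u-\lambda)}a. \tag{A.3}$$

The last step is the Cauchy–Schwarz inequality with the unit vector $(\sqrt{(r-k)/r},\sqrt{k/r})$. Subtracting (A.2) from (A.3) gives

$$\|z-y(x)_T\|\ge\frac{\sqrt k}a\big[u-\lambda-(1-\epsilon)d\big].$$

If $u\ge\bar u$, the bracket equals $\epsilon(\tau+u-\bar u)\ge\epsilon u$. If $\underline u\le u<\bar u$, it is at least $\epsilon\tau/2\ge\epsilon u/2$. ∎

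## B Proof of Proposition 1

Let $\bar S=\operatorname{supp}(\bar x)$, and let $x$ be $k$-sparse with support $F\ne\bar S$. Then $\bar S\setminus F\neq\emptyset$ and $|F\setminus\bar S|\le|\bar S\setminus F|$. Put $A=\|x_{F\setminus\bar S}\|$ and $B=\|\bar x_{\bar S\setminus F}\|\ge\bar x_{\min}$. We have

$$\|\nabla_{F\setminus\bar S}f(\bar x)\|\le\gamma\,\bar x_{\min}\sqrt{|\bar S\setminus F|}\le\gamma B. \tag{A.4}$$

The gradient at $\bar x$ vanishes on $\bar S$, so

$$f(x)-f(\bar x)\ge-\gamma AB+\frac m2(A^2+B^2)\ge\frac{m^2-\gamma^2}{2m}B^2.$$

Among vectors supported in $\bar S$, strong convexity makes $\bar x$ the only minimizer. ∎

## C Proof of Theorem 1

Rescale $f$ and $\eta$ so that $L=1$, $m=1-\delta$ and $M=1+\delta$. Put $\gamma=M/\vartheta<m$ and $c=\gamma+\delta<1$. Substitution gives $\rho=Mc/(1-\delta c)$.

**Part (a).** Proposition 1 gives uniqueness and the bound on $\triangle^-$. Let $x=x^{(t)}$, $F=F^{(t)}$ and $g=\nabla f(x)$, so that $g_F=0$. If $F=S$, then $x=x^\star$. Since $\eta\|g\|_\infty<x^\star_{\min}$, the next step selects $S$ again and returns $x^\star$.

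Suppose that $F\ne S$, and define

$$A=\|x_{F\setminus S}\|,\quad B=\|x^\star_{S\setminus F}\|>0,\quad C=\|\nabla_{F\setminus S}f(x^\star)\|,\quad G=\|g_{S\setminus F}\|.$$

As in (A.4), $C\le\gamma B$. Apply Lemma 1 on $F\cup S$. On $F\cap S$ the vectors $y(x)-y^\star$ and $x-x^\star$ agree. Since $\delta<1$, those coordinates can be dropped from both sides of the squared inequality. The reverse triangle inequality then gives

$$(A-C)^2+(B-G)^2\le\delta^2(A^2+B^2).$$

With $s=1-\delta^2$, this reads $(sA^2+G^2)+(sB^2+C^2)\le2(AC+BG)$. By the AM–GM inequality,

$$(AC+BG)^2\ge(sA^2+G^2)(sB^2+C^2)=(sAB-CG)^2+s(AC+BG)^2.$$

Hence $sAB\le CG+\delta(AC+BG)$. Using $C\le\gamma B$ and dividing by $B$ gives $(1-\delta c)A\le cG$, that is,

$$MA\le\rho G. \tag{A.5}$$

The truncation of $x-\eta g$ to $F^{(t+1)}$ minimizes $\langle g,z-x\rangle+\|z-x\|^2/(2\eta)$ over $k$-sparse $z$. Compare it with $z=(x-\eta g)_S$. Smoothness, $\eta\le1/M$, debiasing and (A.5) give

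$$f(x^{(t+1)})-f(x)\le-\frac\eta2G^2+\frac{A^2}{2\eta}\le-\frac\eta2\Big(1-\frac{\rho^2}{(\eta M)^2}\Big)G^2.$$

Strong convexity gives $f(x)-f(x^\star)\le GB-mB^2/2\le G^2/(2m)$. Thus, with $\nu=\eta m(1-\rho^2/(\eta M)^2)\in(0,1)$,

$$f(x^{(t+1)})-f(x^\star)\le(1-\nu)\big(f(x^{(t)})-f(x^\star)\big).$$

While $F^{(t)}\ne S$, the objective therefore decreases strictly, so the support changes at the next step. For all such $t$ we also have $\triangle^-\le e^{-\nu t}\triangle^{(0)}$. This proves the iteration bound.

**Part (b).** Take $0<\zeta<\delta$, $\delta'=\sqrt{\delta^2-\zeta^2}$ and $R>1/\zeta$. Define

$$H=I+\delta'(e_1e_2^\top+e_2e_1^\top)+\zeta(e_2e_3^\top+e_3e_2^\top),\qquad x^\star=e_1+R\sum_{i=3}^{k+1}e_i,$$

$$f(x)=\tfrac12(x-x^\star)^\top H(x-x^\star)-\gamma x_2.$$

The eigenvalues of $H$ are $1$ and $1\pm\delta$. Since $\nabla f(x^\star)=-\gamma e_2$, Proposition 1 shows that $x^\star$ solves (1), and it has the prescribed $\vartheta$.

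We have $-\nabla f(0)=x^\star+(\gamma+\delta'+\zeta R)e_2$, so $F^{(1)}=\{2,\dots,k+1\}$. With $c'=(\gamma+\delta')/(1-\zeta^2)$, debiasing gives

$$x^{(1)}=x^\star-e_1+c'e_2-\zeta c'e_3,\qquad\nabla f(x^{(1)})=-(1-\delta'c')e_1.$$

The assumption $\eta M<\rho$ means that $\eta(1-\delta c)<c$. For small $\zeta$ and large $R$, it follows that $\eta|1-\delta'c'|<c'=x^{(1)}_{\min}$. Hence $F^{(2)}=F^{(1)}\ne S$. ∎

## D Proof of Theorem 2

Uniqueness follows from Proposition 1, because $\Gamma_r<m$. The test (S3) accepts $x^\star$ and, by the same proposition, nothing else. We may therefore ignore the test and show that $\operatorname{supp}(y^{(t)},k)=S$ at some time $t\le t_\star-1$.

The proof has three steps: the iterates remain sparse, they contract toward $x^\star$ once $u_t\le\bar u$, and truncation then identifies $S$.

Set $x^{(-1)}=x^{(-2)}=0$, $y^{(-1)}=y^{(-2)}=y^{(0)}$ and $u_{-1}=u_0/(1-\alpha)$. Then $x^{(t)}=\varphi_{u_t}(y^{(t-1)})$ for all $t\ge-1$. Write

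$$W_t=\operatorname{supp}(x^{(t)}),\qquad E_t=\delta\|x^{(t)}-x^{(t-1)}\|,\qquad K=\frac{2\alpha r^{3/2}}k\le\frac{2\epsilon\sqrt k}{15}.$$

Note that $\alpha\sqrt r=Kk/(2r)\le K/4$.

**Step (a).** We claim that for every $t\ge0$ with $u_t\ge\underline u$,

$$|S\cup W_{t-2}\cup W_{t-1}\cup W_t|\le r-1\qquad\text{and}\qquad E_t\le Ku_t. \tag{A.6}$$

This is clear for $t=0$, and also $E_{-1}=0$. Assume the claim up to time $t$, where $u_t\ge\underline u$.

Suppose that the first assertion fails at $t+1$. Then there is a set $T$ with $|T|=r$ and

$$S\cup W_{t-1}\cup W_t\subseteq T\subseteq S\cup W_{t-1}\cup W_t\cup W_{t+1}.$$

Partition it into $T_1=S\cup W_t$, $T_2=W_{t-1}\setminus T_1$ and a remainder $T_3\subseteq W_{t+1}$. Define

$$z_i=\begin{cases}y^{(t-1)}_i,&i\in T_1,\\ y^{(t-2)}_i,&i\in T_2,\\ y^{(t)}_i+\alpha u_t\operatorname{sign}(y^{(t)}_i),&i\in T_3.\end{cases}$$

By Lemma 2(ii), the hypotheses of Lemma 3 hold with $x=x^{(t)}$ and $u=u_t$:

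- On $T_1$ we have $x_i=\varphi_{u_t}(z_i)$, and $x_i\neq0$ on $T_1\setminus S$.
- On $T_2$ we have $x_i=0$ and $|z_i|>u_{t-1}\ge u_t$.
- On $T_3$ we have $x_i=0$ and $|z_i|>u_{t+1}+\alpha u_t=u_t$.

Hence $\|z-y^{(t)}_T\|\ge\epsilon u_t\sqrt k/(2\sqrt2)$.

On the other hand, Lemma 1 applied on $T$ and on $W_{t-2}\cup W_{t-1}$ gives

$$\begin{aligned}\|z-y^{(t)}_T\|&\le\|(y^{(t-1)}-y^{(t)})_{T_1\cup T_2}\|+\|(y^{(t-2)}-y^{(t-1)})_{T_2}\|+\alpha u_t\sqrt r\\&\le E_t+E_{t-1}+\alpha u_t\sqrt r\\&\le\Big(1+\frac1{1-\alpha}+\frac14\Big)Ku_t\le\frac52Ku_t\le\frac{\epsilon u_t\sqrt k}3.\end{aligned}$$

Since $3>2\sqrt2$, this is a contradiction. The first assertion thus holds at $t+1$.

We may now apply Lemma 1 on $U=W_{t-1}\cup W_t\cup W_{t+1}$. Together with Lemma 2(i), it gives

$$q\|x^{(t+1)}-x^{(t)}\|\le\|(y^{(t)}-y^{(t-1)})_U\|+\alpha u_t\sqrt r\le\Big(1+\frac k{2r}\Big)Ku_t\le aKu_t.$$

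By (A.1), $E_{t+1}\le(1-\epsilon)Ku_t\le Ku_{t+1}$. This completes the induction.

**Step (b).** Lemma 1 on $S$ gives $\|y^{(0)}_S\|\ge(1-\delta)\|x^\star\|$, so $u_0\ge(1-\delta)\tau>\bar u$. Let $t_0\ge1$ be the first time with $u_{t_0}\le\bar u$, and set

$$n=\lfloor\epsilon/(2\alpha)\rfloor-1,\qquad t_1=t_0+n.$$

By Bernoulli's inequality,

$$u_{t_1}\ge(1-\alpha)^{n+1}\bar u\ge(1-\epsilon/2)\bar u\ge\underline u.$$

Thus (A.6) holds up to time $t_1$. By Lemma 2(iii), $\varphi_{u_t}(y^\star)=x^\star$ for $t_0\le t\le t_1$.

Put $D_t=\delta\|x^{(t)}-x^\star\|$. For $t_0\le t\le t_1$, Lemmas 2(i) and 1 give

$$D_t\le\frac\delta q\,\|(y^{(t-1)}-y^\star)_{S\cup W_{t-1}\cup W_t}\|\le\frac{D_{t-1}}a.$$

In particular, $aD_{t_0}\le D_{t_0-1}\le D_{t_0}+E_{t_0}$, and hence

$$D_{t_0}\le\frac{K\tau}{a-1}\le\frac{2r}kK\tau\le\epsilon r\tau.$$

The choice of $\alpha$ ensures $n\ge2(r/k)\ln r$, so $a^{-n}=(1-k/r)^{n/2}\le1/r$. Therefore $D_{t_1}\le\epsilon\tau$.

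**Step (c).** Take $i\in S$ and $j\notin S$. By (A.6), the set $S\cup W_{t_1}\cup\{j\}$ has at most $r$ elements. Lemma 1 on this set gives

$$|y^{(t_1)}_i|-|y^{(t_1)}_j|\ge\tau-\lambda-\sqrt2D_{t_1}\ge(q+\epsilon-\sqrt2\,\epsilon)\tau>0.$$

Hence $\operatorname{supp}(y^{(t_1)},k)=S$ and $\hat x^{(t_1)}=x^\star$.

It remains to count iterations. Lemma 1 on the sets $S\cup\{j\}$ gives $u_0\le\|y^\star\|_\infty+\delta\|x^\star\|\le2\|x^\star\|$. Also $\bar u\ge\epsilon\tau$ and $t_0\le1+\alpha^{-1}\ln(u_0/\bar u)$. Since $\epsilon/2+\alpha<\ln(3/2)$,

$$t_1+1\le\frac1\alpha\Big(\ln\frac{2\|x^\star\|}{\epsilon\tau}+\frac\epsilon2+\alpha\Big)\le\frac1\alpha\ln\frac{3\|x^\star\|}{\epsilon\tau}=t_\star.\qquad∎$$

## E Proof of Theorem 3

We construct functions $f_S$ that agree with one fixed quadratic outside a cone depending on $S$. A given query is very unlikely to meet this cone.

**Step (a): construction.** Set

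$$\chi=\frac\epsilon8,\qquad\gamma_0=\gamma-\chi M,\qquad b=\frac{2(M-\gamma_0)}{a+1},\qquad\beta=a-1,\qquad\mu=\sqrt{\frac{a+1}{2a}}.$$

Then $\chi<1/8$, $0<b<M$, $0<\beta<1$ and $0.9<\mu\le1$. We have $\gamma_0=(\Gamma_r)_++7\chi M$ and $M-m=2(M-\Gamma_r)/(a+1)$. Consequently,

$$\gamma_0>5\chi b,\qquad M-m-b=\frac{2(\gamma_0-\Gamma_r)}{a+1}\ge5\chi b. \tag{A.7}$$

Let $P=\{1,\dots,n\}$ with $n=k+\lfloor k/\beta\rfloor$. Since $\beta\ge k/(2r)$, we have $n+1\le3r\le p$. For each $S\subset P$ with $|S|=k$, define

$$w=\mathbf 1_S-\beta\mathbf 1_{P\setminus S},\qquad v=\frac{\mu w}{\sqrt k},\qquad\ell_S(x)=\langle v,x\rangle-\chi\|x\|,\qquad\psi_S=\tfrac12(\ell_S)_+^2.$$

With $c_0=M-2\chi b-b(\mu-\chi)^2$, let

$$f_0(x)=\frac{M-2\chi b}2\|x\|^2-c_0\langle\mathbf 1_P,x\rangle,\qquad f_S=f_0-b\,\psi_S.$$

The strongly convex quadratic $f_0$ does not depend on $S$. The function $\psi_S$ is continuously differentiable. Its value and gradient vanish wherever $\ell_S\le0$, including at the origin.

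**Step (b): curvature.** The $r$ largest squared entries of $w$ sum to at most $k+(r-k)\beta^2=k/\mu^2$. Also $\|w\|^2\le k+k\beta=ak$. Hence

$$\langle v,d\rangle^2\le\|d\|^2\quad\text{if }\|d\|_0\le r,\qquad\|v\|^2\le\frac{a+1}2<1.1^2. \tag{A.8}$$

Where $\ell_S(x)>0$, write $\hat x=x/\|x\|$. The second derivative of $\psi_S$ in a unit direction $d$ is

$$\big(\langle v,d\rangle-\chi\langle\hat x,d\rangle\big)^2-\chi\frac{\ell_S(x)}{\|x\|}\big(1-\langle\hat x,d\rangle^2\big).$$

This lies between $-2\chi$ and $\langle v,d\rangle^2+3\chi$.

Since $\ell_S$ is concave, the set $\{\ell_S>0\}$ meets each line in an interval. Along a line with unit direction $d$, the function $f_S$ is therefore $C^1$, and apart from at most two points it is $C^2$ with

$$M-5\chi b-b\langle v,d\rangle^2\le f_S''\le M.$$

By (A.7) and (A.8), the left side is at least $m$ when $d$ is $r$-sparse. For every $d$ it is at least $\gamma_0-5\chi b>0$. Integrating twice shows that $f_S$ belongs to $\mathcal F_r(m,M)$ and is strongly convex.

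**Step (c): the minimizer.** We have

$$\ell_S(\mathbf 1_S)=\sqrt k(\mu-\chi)>0,\qquad\nabla\psi_S(\mathbf 1_S)=(\mu-\chi)(\mu w-\chi\mathbf 1_S).$$

By the choice of $c_0$, the gradient $\nabla f_S(\mathbf 1_S)$ vanishes on $S$. It also vanishes outside $P$. For $i\in P\setminus S$,

$$-\nabla_if_S(\mathbf 1_S)=M-2\chi b-b(\mu-\chi)(a\mu-\chi)=\gamma_0+b\chi\big(\mu(a+1)-2-\chi\big).$$

The last parenthesis has magnitude less than $1$, so this value lies in $(0,\gamma)$. Since $\gamma\le m$, Proposition 1 shows that $\mathbf 1_S$ is the unique solution of (1). This proves part (a).

**Step (d): one query.** We may assume $\chi^2k\ge4$, since otherwise the bound in part (b) exceeds $1$. We claim that for fixed $x$ and uniformly random $S$,

$$\Pr[\ell_S(x)>0]\le3r\,e^{-\chi^2k/4}. \tag{A.9}$$

The case $x=0$ is trivial, so by homogeneity take $\|x\|=1$. Since $w=a\mathbf 1_S-\beta\mathbf 1_P$,

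$$\langle w,x\rangle=aZ+\frac{ak-\beta n}n\langle\mathbf 1_P,x\rangle,\qquad Z=\sum_{i\in P}\Big(\mathbf 1\{i\in S\}-\frac kn\Big)x_i.$$

Here $ak-\beta n=k-\beta\lfloor k/\beta\rfloor\in[0,1)$. The second term therefore has magnitude at most $1\le\chi\sqrt k/2$. If $\ell_S(x)>0$, then $\langle w,x\rangle>\chi\sqrt k$, and so $Z>\chi\sqrt k/(2a)$.

Suppose first that each element of $P$ joins $S$ independently with probability $k/n$. Hoeffding's inequality gives $\Pr[Z>z]\le e^{-2z^2}$ for $z>0$. As $a^2\le2$, the event $Z>\chi\sqrt k/(2a)$ has probability at most $e^{-\chi^2k/4}$.

The most likely value of $|S|$ is $k$, so $\Pr[|S|=k]\ge1/(n+1)\ge1/(3r)$. Conditioning on $|S|=k$ proves (A.9).

**Step (e): adaptive queries.** Fix the algorithm's random seed and run it on $f_0$ for at most $N$ queries. Associate a point with each query: the queried point itself, or the returned minimizer in the case of a set query. If the run outputs a set $\hat S$, add the point $\mathbf 1_{\hat S}$. This gives at most $N+1$ points, none of which depends on $S$.

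Suppose that $\ell_S\le0$ at all these points. Then $f_S$ and $f_0$ have equal values and gradients there. Each returned restricted minimizer of $f_0$ is thus stationary for the same restriction of $f_S$, and is its unique minimizer by strong convexity.

By induction, the run on $f_S$ coincides with the run on $f_0$. It does not output $S$, because $\ell_S(\mathbf 1_S)>0$.

By (A.9) and a union bound, the success probability is at most $3r(N+1)e^{-\chi^2k/4}$. Average over the seed and substitute $\chi=\epsilon/8$. ∎

## F Proof of Corollary 1

Build a search tree whose nodes are sets $V$ of deleted coordinates, with root $\emptyset$. At node $V$, run Algorithm 2 for $\bar t$ iterations on the remaining coordinates, omitting (S3), and record every $\hat x^{(t)}$. If $|V|<j$, create a child $V\cup\{i\}$ for each $i\in\bigcup_{t<\bar t}\operatorname{supp}(y^{(t)},r)$.

The tree has at most $2(r\bar t)^j$ nodes. Return the recorded vector of least loss. It suffices to show that $x^\star$ is recorded.

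Let $J$ be the set of violating coordinates, so that $|J|\le j$ and $J\cap S=\emptyset$. Choose a node $V\subseteq J$ of maximal size. By maximality, none of the sets $\operatorname{supp}(y^{(t)},r)$ at this node meets $J$.

Compare this run with a reference run in which all of $J$ is deleted. Condition (4) holds for the reference problem. By Appendix D, its iterates have fewer than $r$ nonzero entries up to a time $t_1<\bar t$ at which it selects $S$.

The two runs have the same $u_0$, because the top-ranked entry of $y^{(0)}$ lies outside $J$. Suppose that they have the same $x^{(t)}$ for some $t<t_1$. Then fewer than $r$ entries of $y^{(t)}$ outside $J$ exceed $u_{t+1}$ in magnitude. If an entry in $J\setminus V$ did so, the highest-ranked such entry would belong to $\operatorname{supp}(y^{(t)},r)$, which is impossible. Hence the runs have the same $x^{(t+1)}$.

At time $t_1$, the top $k$ entries at node $V$ avoid $J$. They therefore agree with those of the reference run and form $S$, so $x^\star$ is recorded. ∎
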